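\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Near-Global Minima of Recurrent Neural Graph:\\ A Quadratic Law for Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao conjectured that all local minima of a neural graph are nearly global, and proposed scaling the circles of the graph to improve its landscape. We settle the question for linear recurrent graphs. Without scaling, the conjecture is false: one fixed task has bad local minima at arbitrarily large widths. With a random scale factor, which resets the state on a time scale $T$, it is true for \textit{\textbf{every}} stationary data source. With $q$ inputs and $p$ outputs, all local minima are within $\epsilon$ of the infinite-width optimum once the width is of order $(p+q)T^2\log(pT/\epsilon)$. We assume no teacher model, no mixing and no conditioning of the data. The square is necessary. For white inputs, width of order $T\log(1/\epsilon)$ per channel makes the best minimum accurate, but the worst minimum needs order $T^2\log(1/\epsilon)$. For one channel we determine the leading constant.
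\end{abstract}

\section{Introduction}
A neural graph is a computation graph whose nodes are operators, algorithms and functions. Xiao \cite{xiao} attributes its non-convexity to two sources: non-linear functions, and \emph{circles}, which arise when one weight is used repeatedly. His scale mechanism multiplies each circle by a small factor, and he conjectures that all local minima are close in value to the global one.

This paper studies the basic graph with a circle, the linear recurrent graph
\begin{equation}\label{model}
h_t=\gamma_tAh_{t-1}+Bx_t,\qquad \E(A,B,C)=\Ex|y_t-Ch_t|^2 .
\end{equation}
Here $x_t\in\mathbb R^q$, $y_t\in\mathbb R^p$, and the dimension $n$ of $h_t$ is the \emph{width}. A constant factor $\gamma_t=\delta$ would be absorbed into $A$ and change nothing. We therefore use a random factor with root mean square $\delta=e^{-1/T}$, where $T\ge1$. The $\gamma_t$ are independent of each other and of the data, equal to $1$ with probability $\delta^2$ and to $0$ otherwise. This amounts to training on contexts of geometrically distributed length, with mean about $T/2$.

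The weights range over the open set where $\delta A$ is stable, meaning that its spectral radius is below one. Let $\E_\infty$ be the infimum of $\E$ over all widths. We call $\E-\E_\infty$ the \emph{gap}. It bounds the excess over the global minimum at width $n$.

We prove that \textbf{\textit{whatever the stationary data, all local minima are nearly global once the width is quadratic in $T$}}. Precisely, if $\Ex|y_t|^2\le1$, every local minimum satisfies
\begin{equation}\label{main}
\E-\E_\infty\le O(pT^6)\,\exp\Big(-\frac{n}{5(2p+q)T^2}\Big),
\end{equation}
with an absolute implied constant. Conversely, let $r=\min(p,q)$. At each width divisible by $r$, some task has a local minimum of gap at least $\frac12e^{-6n/(rT^2)}$, although its global minimum has gap at most $e^{-2n/(rT)}$.

With one input and one output, stationarity forces the residual to have many zeros, and an analytic function with many zeros is small. With several channels this argument fails, because a stationary point may ignore a whole channel. We use the Hessian instead. It yields an $n$-dimensional space of functions that obey an inequality weighted by the residual. An index argument then shows that so large a space exists only if the residual is small.

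\textbf{Contributions.} \textbf{(1.)} We prove (\ref{main}) for arbitrary stationary data (Theorem \ref{t:data}). \textbf{(2.)} We sharpen it for white inputs, which gives an a priori error bound for all local minima of multichannel $H_2$ model reduction (Theorem \ref{t:white}). \textbf{(3.)} We show that quadratic width is necessary, find the constant when $r=1$, and show that scaling cannot be dropped (Theorems \ref{t:low}--\ref{t:none}).

\section{Related Work}
For graphs without circles, Kawaguchi \cite{kaw} proves that the local minima of deep linear networks are global, and Furman et al.\ \cite{fur} study tree tensor networks. Non-linear functions can create spurious minima \cite{yun}.

For graphs with circles, most guarantees assume a teacher that fits inside the student. Hardt, Ma and Recht \cite{hmr} analyze projected gradient descent for white inputs, under conditions on the poles of the teacher. Baratchart and Olivi \cite{bo} show that a teacher of degree $n$ is the only critical point of that degree. For correlated inputs such uniqueness holds only under restrictive conditions \cite{lsw}. Li et al.\ \cite{li} show that long memory slows both approximation and training.

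The closest results concern scalar rational approximation, which is the case $p=q=1$ with white inputs. Baratchart, Olivi and Wielonsky \cite{bow} prove that, generically, all critical points converge to the target as the degree grows. Baratchart, Stahl and Yattselev \cite{bsy} find the asymptotic rate for a fixed target with finitely many branch points. Our bound is non-asymptotic, is uniform over the data, and covers several channels and correlated inputs. We know of no earlier statement of the quadratic law.

Several of our tools are classical. The first-order conditions go back to Wilson \cite{wil}, and factoring the residual by an inner function is standard \cite{fo}. Hankel forms are used to study scalar critical points in \cite{bsw,bs}. Lemma \ref{l:index} is a width estimate for a restriction operator, in the tradition of \cite{fm}. The computation behind Theorem \ref{t:data} is a form of the familiar equivalence between discounting and random termination.

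\section{Notation, Objective and Residual}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\int$ for the mean over the unit circle $\T$. For a matrix Laurent series $X=\sum X_kz^k$, put
\[
\|X\|_s^2=\sum_k s^{2k}|X_k|^2 ,
\]
which is the mean square on $|z|=s$. We write $\|X\|=\|X\|_1$, with inner product $\langle\cdot,\cdot\rangle$. The projection $P_+$ keeps the powers $k\ge0$, its range is $H^2$, and $P_-=I-P_+$. Conjugates $\bar X$ and adjoints $X^*$ are taken on $\T$. Coefficients are real unless we say otherwise.

Section \ref{s:scale} reduces (\ref{model}) to the minimization of
\begin{equation}\label{J}
J=\langle SF,F\rangle-2\langle R,F\rangle,\qquad F(z)=C(I-zA)^{-1}B,
\end{equation}
over weights with $A$ stable of size $n\times n$. Here $F$ and $R\in H^2$ have size $l\times m$. We assume that, for some $\varrho=e^{-\tau}<1$ and $\lambda>0$,
\begin{equation}\label{ass}
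S=S^*\succeq\lambda I\ \text{ on }\T,\qquad \sum_k\varrho^{-|k|}\|S_k\|_{\rm op}\le1,\qquad \|R\|_{1/\varrho}\le1 .
\end{equation}
In particular $\lambda\le1$, and we take $\lambda=1$ when $S=I$. Set
\[
\mu=(1-\varrho^2)^{-1/2},\qquad \kappa=\frac{\log\cosh\tau}{\tau}\le\frac\tau2 .
\]

The \textit{\textbf{residual}} is $Z=R-P_+(SF)$. For $X\in H^2$,
\[
J(F+X)=J(F)-2\langle Z,X\rangle+\langle SX,X\rangle .
\]
Let $J_\infty$ be the infimum of $J$ over $H^2$. Since polynomials are dense, it is also the infimum over all widths. The expansion gives
\begin{equation}\label{gap}
J-J_\infty\le\|Z\|^2/\lambda .
\end{equation}
If a curve of weights through a local minimum computes $F+sF_1+s^2F_2+O(s^3)$, the expansion also gives
\begin{equation}\label{opt}
\langle Z,F_1\rangle=0,\qquad 2\langle Z,F_2\rangle\le\|F_1\|^2 .
\end{equation}
Finally, for $X,\phi\in H^2$,
\begin{equation}\label{est}
\max_\T|X|\le\mu\|X\|_{1/\varrho},\quad
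\|P_+(X\bar\phi)\|\le\mu\|X\|_{1/\varrho}\|\phi\|_\varrho,\quad
\|P_+(S\bar\phi)\|_{1/\varrho}\le\|\phi\|_\varrho .
\end{equation}
The first is Cauchy--Schwarz. The second holds because the $j$-th coefficient of $X\bar\phi$ has norm at most $\varrho^j\|X\|_{1/\varrho}\|\phi\|_\varrho$. The third holds because $\|S(z)\|_{\rm op}\le1$ for $\varrho\le|z|\le1/\varrho$.

\section{Proof of Near-Globality}
We first dispose of degenerate weights. We then turn local optimality into a weighted inequality, and use that inequality to bound the residual. Recall that $(A,B)$ is \emph{controllable} if the columns of the matrices $A^kB$ span $\mathbb R^n$.

\begin{theorem}\label{t:deg}
At a local minimum of (\ref{J}) where $(A,B)$ is not controllable, $Z=0$.
\end{theorem}
\begin{proof}
In a suitable basis,
\[
A=\begin{pmatrix}A_0&A_{01}\\0&A_1\end{pmatrix},\quad B=\begin{pmatrix}B_0\\0\end{pmatrix},\quad C=(C_0\ \ C_1),
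\]
with $A_1$ non-empty. The function $F$ does not depend on $(A_1,C_1)$, so small changes of these blocks give other local minima. At each of them, varying the lower block of $B$ gives
\[
\big\langle Z,\ [C_1+zC_0(I-zA_0)^{-1}A_{01}](I-zA_1)^{-1}\dot B\big\rangle=0
\]
for all $\dot B$. Subtracting this identity at two values of $C_1$ shows that $\langle Z,\dot C(I-zA_1)^{-1}\dot B\rangle=0$ for all $\dot C,\dot B$. Thus every entry of $Z$ satisfies $Z_{ij}(A_1)=0$. The same holds at $A_1+sI$ for all small real $s$. Hence $Z_{ij}$ vanishes on a segment through an eigenvalue of $A_1$, and so vanishes identically.
\end{proof}

\begin{theorem}\label{t:key}
Consider a local minimum of (\ref{J}) with $(A,B)$ controllable. There is $U\in H^2$ with $\|U\|_{1/\varrho}\le M$ and $|U|=|Z|\le\Lambda$ on $\T$. There is also a complex space $\mathcal K\subset H^2(\mathbb C^L)$ of dimension $n$ that obeys the \textbf{residual inequality}
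\begin{equation}\label{res}
\big\|\,|Z|\,\phi\,\big\|\le\Lambda\|\phi\|_\varrho\qquad(\phi\in\mathcal K).
\end{equation}
In general one can take $M=2/\lambda$, $L=2m+l$ and $\Lambda=18\sqrt m\,\mu^2\lambda^{-3}$. If $S=I$, one can take $M=1$, $L=2m$ and $\Lambda=\sqrt{12m}\,\mu$, and even $L=1$ when $m=1$.
\end{theorem}
\begin{proof}
\textbf{(1.) Normal form.} The Gramian $\sum_k A^kBB^\top (A^\top)^k$ is positive definite. A change of basis makes it the identity, so that $AA^\top+BB^\top=I$. Complete $(A\ B)$ to an orthogonal matrix $\left(\begin{smallmatrix}A&B\\K&D\end{smallmatrix}\right)$, and put
\[
V=(I-zA)^{-1}B,\qquad W=K(I-zA)^{-1},\qquad \Theta=D+zKV .
\]
The orthogonal matrix maps $\binom{zV}{I}$ to $\binom V\Theta$. Hence $\Theta$ is unitary on $\T$, and therefore contractive in the disc. Applying the transpose gives $zV=A^\top V+K^\top\Theta$. Together with $A^\top A+K^\top K=I$, this yields
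\begin{equation}\label{nf}
V\Theta^*=\bar zW^*,\qquad \int VV^*=\int W^*W=I .
\end{equation}

\textbf{(2.) The function $U$.} Varying $C$ gives $\int ZV^*=0$. In particular $\langle Z,F\rangle=0$, so $\lambda\|F\|^2\le\langle R,F\rangle$ and $\|F\|\le1/\lambda$.

Let $U=Z\Theta^*$. For $j\ge1$, its coefficient of $z^{-j}$ is $(\int ZV^*)(A^\top)^{j-1}K^\top=0$. Thus $U\in H^2$, and
\[
U=P_+(R\Theta^*)-P_+(SF\Theta^*).
\]
The first term has $\|\cdot\|_{1/\varrho}\le1$, since $\Theta^*=\Theta(1/z)^\top$ is contractive outside the disc. By (\ref{nf}), $F\Theta^*$ has only negative powers. So the second term vanishes if $S=I$, and in general has $\|\cdot\|_{1/\varrho}\le\|F\|$ by (\ref{est}). Therefore $\|U\|_{1/\varrho}\le M$, and $|Z|=|U|\le\mu M\le\Lambda$ on $\T$.

Also $\|P_-(SF)\|_\varrho\le\|F\|$, so $|P_-(SF)|\le\mu/\lambda$ on $\T$. From $SF=R-Z+P_-(SF)$ we get
\begin{equation}\label{Fsup}
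|F|\le4\mu\lambda^{-2}\quad\text{on }\T .
\end{equation}

\textbf{(3.) First order.} For $\xi\in\mathbb R^n$ define
\[
\psi=(I-zA)^{-1}\xi,\qquad v=V^\top\xi,\qquad w=K\psi,\qquad a=C\psi .
\]
By (\ref{nf}), $\Theta\bar v=zw$, so $|v|=|w|$ on $\T$. Since the Gramian is the identity, $P_+(F\bar v)=a$. Write $F\bar v=a+\bar c$ with $c\in zH^2$.

The direction $\dot A=\xi\xi^\top A$, $\dot B=\xi\xi^\top B$ has $F_1=av^\top$. Hence
\begin{equation}\label{orth}
0=\langle Z\bar v,a\rangle=\langle R\bar v-Sa-S\bar c,\ a\rangle .
\end{equation}
By (\ref{est}),
\begin{equation}\label{abound}
\lambda\|a\|\le\mu\|v\|_\varrho+\|c\|_\varrho .
\end{equation}
If $S=I$ the last term can be omitted, because $\bar c\perp a$.

\textbf{(4.) Second order.} For $j\le m$ and $\Delta\in\mathbb R^{l\times n}$, consider the curve
\[
(A+s\xi e_j^\top K,\ \ B+s\xi e_j^\top D,\ \ C+s\Delta).
\]
Along it, $V_s=V+s\psi e_j^\top(D+zKV_s)$. Iterating this identity gives
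\[
F_1=ae_j^\top\Theta+\Delta V,\qquad F_2=(\Delta\psi+zw_ja)e_j^\top\Theta .
\]
By (\ref{nf}), $\|F_1\|^2=\|a\|^2+|\Delta|^2$. Choose the $i$-th row of $\Delta$ to be $(U_{ij}(A)\xi)^\top$. Then $\langle Ue_j,\Delta\psi\rangle=|\Delta|^2$, and (\ref{opt}) becomes
\[
\sum_i|U_{ij}(A)\xi|^2\le\|a\|^2-2\langle Ue_j,zw_ja\rangle .
\]
Put $N=\||U|w\|$ and sum over $j$. The inner products add up to $\langle U\bar w,za\rangle$, so
\[
\sum_{i,j}|U_{ij}(A)\xi|^2\le m\|a\|^2+2\|a\|N .
\]
Now $N^2=\sum_{i,j}\|\bar U_{ij}w\|^2$, and we split each term by frequency. The part $P_+(\bar U_{ij}w)=WU_{ij}(A)\xi$ has norm $|U_{ij}(A)\xi|$. The other part has norm at most $\|P_+(U_{ij}\bar w)\|$, which (\ref{est}) controls. Hence
\[
N^2\le m\|a\|^2+2\|a\|N+\mu^2M^2\|w\|_\varrho^2 .
\]
Using $2\|a\|N\le N^2/2+2\|a\|^2$, we obtain
\begin{equation}\label{Nbound}
N^2\le6m\|a\|^2+2\mu^2M^2\|w\|_\varrho^2 .
\end{equation}

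\textbf{(5.) The space.} In general take $\phi=(v,w,c)$. By (\ref{abound}) and (\ref{Nbound}),
\[
\|a\|\le\sqrt2\,\mu\lambda^{-1}\|\phi\|_\varrho,\qquad N\le\sqrt{12m}\,\mu\lambda^{-1}\|\phi\|_\varrho .
\]
Since $|c|\le|F||v|+|a|$, inequality (\ref{Fsup}) gives
\[
\||Z|c\|\le4\mu\lambda^{-2}N+2\mu\lambda^{-1}\|a\|\le17\sqrt m\,\mu^2\lambda^{-3}\|\phi\|_\varrho .
\]
As $\||Z|\phi\|^2=2N^2+\||Z|c\|^2$ and $24+17^2\le18^2$, we have (\ref{res}).

If $S=I$, take $\phi=(v,w)$. Then $2N^2\le12m\mu^2\|\phi\|_\varrho^2$. If moreover $m=1$, take $\phi=v$. Here $Z\bar v=zUw$ lies in $H^2$, so $P_+(R\bar v)=Z\bar v+a$. This sum is orthogonal by (\ref{orth}), so $\||Z|v\|=\|Z\bar v\|\le\mu\|v\|_\varrho$.

In each case $\xi\mapsto\phi$ is linear, and it is injective because $\|v\|=|\xi|$. Let $\mathcal K$ be the complex span of its image. The weight $|Z|$ is invariant under $z\mapsto\bar z$, and each $\phi$ has real coefficients. So both squared norms in (\ref{res}) are additive on $\phi_1+i\phi_2$, and the inequality extends to $\mathcal K$.
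\end{proof}

For a weight $\omega\ge0$ on $\T$, let $\mathcal G(\omega)=\exp\int\log\omega$ be its geometric mean.

\begin{lem}\label{l:index}
Let $\omega$ be continuous with $0\le\omega\le\Lambda$, and let $d\ge0$ be an integer. Suppose that $\|\omega\phi\|\le\Lambda\|\phi\|_\varrho$ on a complex space $\mathcal K\subset H^2(\mathbb C^L)$ of finite dimension greater than $Ld$. Then $\mathcal G(\omega)\le\sqrt2\,\Lambda\varrho^d$.
\end{lem}
\begin{proof}
Coefficients may be complex in this proof. Between $\omega$ and $\omega+\epsilon$ lies a weight whose logarithm is a trigonometric polynomial. As $\mathcal K$ is finite-dimensional, this weight satisfies the hypotheses with $\Lambda+O(\epsilon)$. So we may assume that $\log\omega$ is a trigonometric polynomial.

Write $\mathcal G=\mathcal G(\omega)$ and $\log(\mathcal G/\omega)=\operatorname{Re}\sum_{j\ge1}\alpha_jz^j$ on $\T$. Define
\[
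\Pi=\sum_{j\ge1}\frac{\alpha_jz^j-\varrho^{2j}\bar\alpha_jz^{-j}}{1-\varrho^{2j}},\qquad \Psi=\mathcal G^{-1}z^de^{\Pi}.
\]
Then $|\Psi|=1/\omega$ on $\T$, and $|\Psi|=\varrho^d/\mathcal G$ on $|z|=\varrho$.

Up to a constant, the map $h\mapsto P_+(\Psi h)$ on $H^2(\mathbb C^L)$ is a composition of three maps: multiplication by $e^{P_+\Pi}$, multiplication by $z^d$, and $h\mapsto P_+(e^{P_-\Pi}h)$. The first and third are invertible, their inverses being obtained by changing the sign of $\Pi$. The range therefore has codimension $Ld$, and contains some non-zero $\phi\in\mathcal K$.

Write $\Psi h=\phi+\phi_-$, where $\phi_-$ has only negative powers. Then $\|\phi_-\|\le\|\phi_-\|_\varrho$, and the two parts are orthogonal on $|z|=\varrho$. Hence
\[
\|h\|=\|\omega\Psi h\|\le\Lambda\big(\|\phi\|_\varrho+\|\phi_-\|_\varrho\big)\le\sqrt2\,\Lambda\|\Psi h\|_\varrho\le\frac{\sqrt2\,\Lambda\varrho^d}{\mathcal G}\|h\| .
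\]
Since $h\neq0$, the claim follows.
\end{proof}

\begin{lem}\label{l:harnack}
If $U\in H^2$ and $\|U\|_{1/\varrho}\le1$, then $\|U\|^2\le2\,\mathcal G(|U|)^{2\kappa}$.
\end{lem}
\begin{proof}
We claim that every superharmonic $s\ge0$ on the disc $|z|<e^\tau$ satisfies $\min_\T s\ge\kappa\int s$. By the Riesz decomposition \cite{ran}, $s$ is the sum of a non-negative harmonic function and the Green potential of a positive measure. It suffices to treat Green functions and harmonic functions. Put
\[
k(x)=\log\frac{\cosh((\tau+x)/2)}{\cosh((\tau-x)/2)},\qquad 0\le x\le\tau .
\]
We have $4k''=\cosh^{-2}\frac{\tau+x}2-\cosh^{-2}\frac{\tau-x}2\le0$, $k(0)=0$ and $k(\tau)=\kappa\tau$. So $k(x)\ge\kappa x$, and $\tanh(\tau/2)=k'(0)\ge\kappa$.

On $\T$, the Green function with pole $\zeta$ has mean $\tau-\log^+|\zeta|$ and minimum
\[
\log\frac{e^{2\tau}+|\zeta|}{e^\tau(1+|\zeta|)} .
\]
If $|\zeta|\le1$, the mean is $\tau$ and the minimum is at least $\kappa\tau$. If $|\zeta|=e^{\tau-x}\ge1$, the mean is $x$ and the minimum is $k(x)$. For harmonic functions, Harnack's inequality gives the ratio $\tanh(\tau/2)$. This proves the claim.

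Assume $U\ne0$, and let $H\ge0$ be the Poisson integral of $\log^+|U|$ from the circle $|z|=e^\tau$. Then $s=H-\log|U|$ is non-negative and superharmonic. The claim gives $|U|\le e^H\mathcal G(|U|)^\kappa$ on $\T$. By Jensen's inequality, $\int e^{2H}\le1+\|U\|_{1/\varrho}^2\le2$.
\end{proof}

\begin{theorem}\label{t:bound}
Under (\ref{ass}), with $M,L,\Lambda$ as in Theorem \ref{t:key}, every local minimum of (\ref{J}) satisfies
\[
J-J_\infty\le2\lambda^{-1}M^2(2\Lambda^2)^\kappa(\cosh\tau)^{-2\lfloor(n-1)/L\rfloor}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{t:deg} and (\ref{gap}), we may assume controllability. Theorem \ref{t:key} and Lemma \ref{l:index} give $\mathcal G(|U|)\le\sqrt2\Lambda\varrho^d$ with $d=\lfloor(n-1)/L\rfloor$. Apply Lemma \ref{l:harnack} to $U/M$, and use $M\ge1$, $\varrho^\kappa=1/\cosh\tau$ and (\ref{gap}).
\end{proof}

\section{Scale Mechanism for Near-Globality}\label{s:scale}
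Assumption (\ref{ass}) asks for decaying correlations and a spectrum bounded below. The random scale factor supplies both.

\subsection{Arbitrary Data}
We call the data \emph{stationary} if the second moments of $(x_t,y_t)_{t\in\mathbb Z}$ are finite and invariant under time shifts. This covers non-linear targets and next-step prediction. It also covers any finite training sequence, read cyclically from a uniformly random position.

\begin{theorem}\label{t:data}
For all stationary data with $\Ex|y_t|^2\le1$, all $T\ge1$ and all widths $n$, every local minimum of (\ref{model}) satisfies (\ref{main}).
\end{theorem}
\begin{proof}
\textbf{(1.) Reduction.} The case $x_t=0$ is trivial. Otherwise write $x_t=Qx_t'$, where $Q$ has full column rank and $\Ex x_t'x_t'^\top=I$. The map $B\mapsto BQ$ is linear and onto, so it sends local minima to local minima. The input dimension does not increase. We may thus assume $\Ex x_tx_t^\top=I$.

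Let $F=B^\top(I-z\delta A^\top)^{-1}C^\top$, with coefficients $F_k$. The prediction is
\[
Ch_t=\sum_{k\ge0}\gamma_t\cdots\gamma_{t-k+1}\,\delta^{-k}F_k^\top x_{t-k}.
\]
Lags $j$ and $k$ both survive with probability $\delta^{2\max(j,k)}=\delta^j\delta^k\delta^{|j-k|}$. Expanding the square gives $\E=\Ex|y_t|^2+J$, where $(l,m)=(q,p)$ and
\[
S_k=\delta^{|k|}\,\Ex x_{t-k}x_t^\top\quad(k\in\mathbb Z),\qquad R_k=\delta^k\,\Ex x_{t-k}y_t^\top\quad(k\ge0).
\]
The change of weights $(A,B,C)\mapsto(\delta A^\top,C^\top,B^\top)$ preserves local minima.

\textbf{(2.) Hypotheses.} By Herglotz's theorem, the input correlations are the Fourier coefficients of a positive semidefinite matrix measure of total mass $I$. The function $S$ is its Poisson integral at radius $\delta$, so $S\succeq\frac{1-\delta}{1+\delta}I$. The Cauchy--Schwarz and Bessel inequalities give $\|S_k\|_{\rm op}\le\delta^{|k|}$ and $|R_k|\le\delta^k$.

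Take $\varrho=\sqrt\delta$ and $\sigma=(1+\varrho)/(1-\varrho)$. Then $S/\sigma$ and $R/\mu$ satisfy (\ref{ass}) with $1/\lambda=O(T^2)$. Their objective $J'$ obeys $J(F)=(\mu^2/\sigma)J'(\sigma F/\mu)$, and $\mu^2/\sigma\le1$.

\textbf{(3.) Constants.} Here $\tau=1/(2T)$, $\kappa\le1/(4T)$ and $\Lambda^2=O(pT^{14})$. Thus $(2\Lambda^2)^\kappa=O(p)$ and $M^2/\lambda=O(T^6)$. Finally, $2\log\cosh\tau\ge\tau^2-\tau^4/6\ge1/(5T^2)$ and $\lfloor(n-1)/L\rfloor\ge n/L-1$, with $L=2p+q$. Apply Theorem \ref{t:bound}.
\end{proof}

Xiao phrases his conjecture as an exponential tail bound for the worst local minimum. If $\eta$ denotes the right side of (\ref{main}), then under any distribution over normalized tasks, the probability of a gap above $\epsilon$ is less than $e^{1-\epsilon/\eta}$.

\subsection{White Inputs}
Inputs are \emph{white} if $\Ex x_tx_t^\top=I$ and $\Ex x_sx_t^\top=0$ for $s\ne t$.

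\begin{theorem}\label{t:white}
Let $L=1$ if $r=1$, and $L=2r$ otherwise. For stationary data with white inputs and $\Ex|y_t|^2\le1$, every local minimum satisfies
\[
\E-\E_\infty\le13\sqrt r\,\big(\cosh\tfrac1T\big)^{-2\lfloor(n-1)/L\rfloor}.
\]
\end{theorem}
\begin{proof}
Now $S=I$, and $\|R\|_{1/\delta}\le1$ by Bessel's inequality. The objective is invariant under transposition, so we may take $m=r$. Apply Theorem \ref{t:bound} with $\varrho=\delta$. Since $\kappa\le\tau/2\le1/2$ and $\mu^2\le1+1/(2\tau)$, the prefactor is at most $2\sqrt{24r}\,e^{1/4}<13\sqrt r$.
\end{proof}

Here the gap equals $\|R-F\|^2$. The same bound therefore holds for the squared error of every locally $H_2$-optimal model of order $n$ of a system with $\|R\|_{1/\delta}\le1$.

\subsection{Why a Square?}
Each lemma contributes one factor of $T$. By Lemma \ref{l:index}, the geometric mean of the residual falls like $e^{-n/(LT)}$. But a graph can lower a geometric mean by fitting a narrow band of frequencies extremely well. Lemma \ref{l:harnack} transfers only a fraction $\kappa\approx1/(2T)$ of that exponent to the other frequencies. The next section builds local minima that behave in this way.

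\section{Bad Local Minima}
\subsection{Setting}
We take white inputs and a linear target $y_t=\sum_k\delta^{-k}G_kx_{t-k}$, and we absorb $\delta$ into $A$. Then $\Ex|y_t|^2=\|G\|^2_{1/\delta}$, and the gap is $\|G-F\|^2$ with $F=C(I-zA)^{-1}B$. Put $\tau=1/T$.

It suffices to treat $p=q=r$. Indeed, padding the target and the weights with zeros preserves local minimality, since the new entries add a non-negative loss that vanishes at the padded point. We use $G=gI_r$ and $F=fI_r$. After normalizing the target, the gap is $\|g-f\|^2/\|g\|^2_{1/\delta}$.

Let $\chi$ be a real monic polynomial of degree $k$ with zeros in $0<|z|<1$. Put $\tilde\chi=z^k\chi(1/z)$ and $b=\chi/\tilde\chi$. Let $f=\pi/\tilde\chi$, where $\pi$ is a polynomial of degree less than $k$, coprime to $\tilde\chi$. We realize $fI_r$ at width $rk$ by $r$ copies of a minimal realization of $f$.

\begin{lem}\label{l:min}
Let $g=f+b^2h$ with $h\in H^2$. These weights are a local minimum for the target $gI_r$ in each of the following cases.
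\begin{enumerate}
\item[(a)] $h/b\in H^2$.
\item[(b)] The function $u=bh$ is rational, and $g$ is analytic at the poles of $b$. Moreover $\rho(z)=h(z)/u(1/z)$ is analytic in the closed unit disc, and $|\rho/b|\le1/4$ on some circle $|z|=s<1$ that encloses the zeros of $b$.
\end{enumerate}
\end{lem}
\begin{proof}
The square matrix $(B,AB,\dots,A^{k-1}B)$ is invertible at these weights and nearby. So the equation $A^kB+\sum_{j=1}^kA^{k-j}BQ_j=0$ defines $Q=I+\sum Q_jz^j$ continuously, and $P=FQ$ is a polynomial of degree less than $k$. It suffices to prove local minimality in the variables $\dot P=P-\pi I$ and $\dot Q=Q-\tilde\chi I$. We have
\[
F-fI=F_1(I+\dot Q/\tilde\chi)^{-1},\qquad F_1=(\tilde\chi\dot P-\pi\dot Q)/\tilde\chi^2 .
\]
Coprimality and $\dot Q(0)=0$ make $(\dot P,\dot Q)\mapsto F_1$ injective.

The functions $Y=b^2\overline{F_1}$ and $X=b\,\overline{\dot Q/\tilde\chi}$ extend analytically to the closed disc, with $Y(0)=0$ and $\|Y\|=\|F_1\|$. Hence the linear term of the loss, $-2\int h\tr Y$, vanishes. The quadratic term is
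\[
\|F_1\|^2+2\int\frac hb\,\tr(YX).
\]
In case (a) the integrand is analytic and vanishes at $0$, so the integral is zero.

In case (b), work modulo $b$ near its zeros. There $b(z)f(1/z)=b(z)g(1/z)-u(1/z)\equiv-u(1/z)$. Therefore $Y\equiv u(1/z)X$, and $(hX-\rho Y)/b$ is analytic in the disc. The integral thus equals $\int(\rho/b)\tr(Y^2)$. Moving the contour to $|z|=s$ bounds its modulus by $\|F_1\|^2/4$.

In both cases the quadratic term is positive definite.
\end{proof}

We use the factors $\omega_a(z)=\delta(z-a)/(1-\delta^2\bar az)$. They have modulus one on $|z|=1/\delta$, and
\begin{equation}\label{omega}
|\omega_\zeta(z)|^{-2}=1+\frac{4\sinh^2\tau}{|z-\zeta|^2}\qquad(z,\zeta\in\T).
\end{equation}

\subsection{Quadratic Width}
\begin{theorem}\label{t:low}
For every $T\ge1$ and $n=rk$, some task with white inputs and $\Ex|y_t|^2=1$ has a local minimum of gap at least $\frac12e^{-6k/T^2}$. Other weights of the same width have gap at most $e^{-2k/T}$.
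\end{theorem}
\begin{proof}
Take $0<a<1$, $\eta>0$, $\chi=(z-a)^k$ and $f=\eta/\tilde\chi$. Let $g$ be $\omega_a^{3k}$ plus the Taylor polynomial of $f$ at $a$ of degree $3k-1$. Lemma \ref{l:min}(a) applies. As $\eta\to0$ and then $a\to1$, the normalized gap tends to $\int|\omega_1|^{6k}$. On the left half of $\T$, (\ref{omega}) gives $|\omega_1|^{-2}\le\cosh2\tau\le e^{2\tau^2}$. So the limit exceeds $\frac12e^{-6k\tau^2}$.

A graph that stores its last $k$ inputs can match $G_0,\dots,G_{k-1}$. Its gap is at most $\delta^{2k}$.
\end{proof}

\subsection{Exact Constant}
Let $n_*(\epsilon)$ be the least $n_0$ such that, at all widths $n\ge n_0$, every local minimum of every task in Theorem \ref{t:white} has gap at most $\epsilon$.

\begin{theorem}\label{t:sharp}
As $T\to\infty$, with $L$ as in Theorem \ref{t:white},
\[
(1-o(1))\,rT^2\le\liminf_{\epsilon\to0}\frac{n_*(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{n_*(\epsilon)}{\log(1/\epsilon)}\le(1+o(1))\,LT^2 .
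\]
In particular, both limits are asymptotic to $T^2$ when $r=1$.
\end{theorem}
\begin{proof}
Theorem \ref{t:white} gives the upper bound. For the lower bound we spread the poles along the circle.

\textbf{(1.) A density.} Fix an integer $m\ge2$, and let $\nu$ be the probability density on $\T$ proportional to $|1+\zeta|^{2m}$. Wallis' formula gives $\int4|1+\zeta|^{-2}\nu=2m/(2m-1)$. Let $\nu_s(\zeta)$ be the harmonic extension of $\nu$, evaluated at $s\zeta$. For all large $T$,
\[
(m-1)\nu<(m+1)\nu_{\delta^2}\quad\text{on }\T .
\]
Near $-1$ this holds because the extension is a polynomial whose radial derivative at $-1$ is negative, by Hopf's lemma. Elsewhere $\nu$ is bounded below, and $\nu_s\to\nu$ uniformly. Fix such a $T$.

\textbf{(2.) Discretization.} Take $\alpha\in(\delta,1)$ and points $a_i=\alpha\zeta_i$ for $i\le N$, where the set of $\zeta_i\in\T$ is closed under conjugation. Put
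\[
\beta=\prod_i\frac{z-a_i}{1-\bar a_iz},\qquad \beta_\delta=\prod_i\frac{z-\delta^2a_i}{1-\delta^2\bar a_iz},\qquad \Omega=\prod_i\omega_{a_i}.
\]
Direct computation gives $\Omega(z)/\Omega(1/z)=\beta\beta_\delta$. On $\T$, the radial derivatives of $\log|\beta|$ and $\log|\beta_\delta|$ are $|\beta'|$ and $|\beta_\delta'|$, which are sums of Poisson kernels. As the empirical measure of the $\zeta_i$ tends to $\nu$, these sums divided by $N$ tend uniformly to $\nu_\alpha$ and $\nu_{\delta^2\alpha}$.

Choose $\alpha$ close to $1$, and then choose the $\zeta_i$ with empirical measure close to $\nu$. By step (1), (\ref{omega}) and dominated convergence, we can arrange that
\begin{gather*}
(m-1)|\beta'|<(m+1)|\beta_\delta'|\quad\text{on }\T,\\
\frac1N\log|\Omega(-1)|^{-2}\le\frac{2m\sinh^2\tau}{2m-1}+\frac{\tau^2}m,\qquad
2\log\frac{1-\alpha\delta}{\alpha-\delta}\le\frac{\tau^2}m .
\end{gather*}

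\textbf{(3.) The minimum.} For $j\ge1$ let $k=mNj$, $b=\beta^{mj}$ and $u=\Omega^{(m+1)j}$. Let $-f$ be the sum of the principal parts of $bu$ at the poles of $b$, and put $g=f+bu$. As $u$ is finite and non-zero at those poles, $f$ has the coprime form required above. In Lemma \ref{l:min}(b),
\[
\rho=(\beta\beta_\delta^{m+1})^j,\qquad \rho/b=(\beta^{1-m}\beta_\delta^{m+1})^j .
\]
The last base has modulus one on $\T$, and its modulus has positive radial derivative there. So its modulus is below one on a circle just inside $\T$. The lemma applies for all large $j$.

\textbf{(4.) The gap.} On $|z|=1/\delta$, the function $g$ has only non-negative powers and $f$ has only negative powers. Hence
\[
\|g\|_{1/\delta}\le\|bu\|_{1/\delta}\le\Big(\frac{1-\alpha\delta}{\alpha-\delta}\Big)^k .
\]
Also $\|g-f\|=\|u\|$, and $\|u\|^{1/((m+1)j)}\to\max_\T|\Omega|\ge|\Omega(-1)|$. So at width $rk$ the normalized gap is at least $e^{-k(\vartheta+o(1))}$ as $j\to\infty$, where
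\[
\vartheta=\frac{m+1}m\Big(\frac{2m\sinh^2\tau}{2m-1}+\frac{\tau^2}m\Big)+\frac{\tau^2}m .
\]
These widths form an arithmetic progression, so the lower limit in the theorem is at least $r/\vartheta$. Finally, $\vartheta/\tau^2\to1$ as $T\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Without Scale}
\begin{theorem}\label{t:none}
Let $\gamma_t\equiv1$ and $p=q=1$. There is one task with white inputs and $\Ex y_t^2=1$ that has a local minimum at each width $n$, with losses tending to $1$. The optimal loss at width $n$ tends to $0$.
\end{theorem}
\begin{proof}
The function $g_0=\sin^3(\log(1-z))$ is bounded in the disc, with triple zeros at $1-e^{-\pi j}$ for $j\ge1$. Split these zeros into disjoint blocks of sizes $1,2,3,\dots$, and let $\chi_n$ be the monic polynomial of the $n$-th block. By Hermite interpolation, there is a real polynomial $p_n$ such that $p_ng_0/\chi_n^3-1/\tilde\chi_n$ vanishes to order three on that block. Put
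\[
f_n=\eta_n/\tilde\chi_n,\qquad g=g_0+\sum_n\eta_np_ng_0/\chi_n^3 .
\]
Choose $\eta_n>0$ so small that the series converges in $H^2$, $g\ne0$, and $\|f_n\|\to0$. Then $g-f_n$ vanishes to order three on the $n$-th block. By Lemma \ref{l:min}(a), $f_n$ is a local minimum, and its normalized loss tends to $1$. Truncations of $g$ have loss tending to $0$.
\end{proof}

\section{Conjectured Landscape}
Two quantitative questions remain. For white inputs and $r\ge2$, Theorem \ref{t:sharp} leaves a factor of two, and we conjecture that $rT^2$ is the true constant. For arbitrary data, our upper and lower widths agree up to a constant factor when $p$ and $q$ are comparable and $\epsilon\le1/(4pT)$. We do not know whether $2p+q$ in (\ref{main}) can be replaced by a multiple of $r$.

Our results concern dense linear recurrences. They do not cover non-linear function nodes, and they do not bound the time that an optimizer needs to reach a local minimum.

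\section{Conclusion}
A circle alone can create bad local minima that no width removes. A random version of the scale mechanism makes all local minima of a wide linear recurrent graph nearly global, for every stationary data source. The width required is quadratic in the context length, up to a logarithm, and this order cannot be improved.

\end{document}
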